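# A Noise Wall for Binary Message-Passing Decoding of Irregular LDPC Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density evolution is used to bound the performance of symmetric, memoryless binary message-passing decoders over all degree distribution pairs of low-density parity-check (LDPC) codes. If a symmetric channel has finite L-values and capacity at most 0.06 bit, then no ensemble of positive design rate can be decoded. The same holds for long spatially coupled chains decoded without edge weights. For uncoupled ensembles on the binary symmetric channel, this noise wall lies between the crossover probabilities 0.223 and 0.226. On the Gaussian channel, an uncoupled ensemble of design rate $R>0$ needs $E_b/N_0>1/(8R)$, even with unquantized channel outputs. Finally, a third message symbol is shown to remove the wall: it permits a positive rate on every binary symmetric channel of positive capacity.

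## I. Introduction

Decoders that exchange one bit per edge go back to Gallager's algorithms A and B [1]. Lechner, Pedersen and Kramer [2] combined such messages with soft channel outputs and optimized the degree distribution by linear programming on extrinsic information transfer (EXIT) functions. They gained about 1 dB from a second channel bit and observed that the gap to capacity shrinks at high rates. Their search used regular check nodes and bounded degrees. This leaves open whether the larger gap at low rates is due to the search or to the binary messages.

In this work, we show that no choice of degrees and no channel quantizer can keep this gap bounded in dB. Beyond a certain noise level, binary message-passing supports no positive design rate, although the capacity is positive. We call this level the *noise wall*.

Irregular codes for algorithm B were designed in [4], and optimum binary rules were characterized in [5]. The closest converse that we know is by Bazzi, Richardson and Urbanke [6], who found exact thresholds and optimal degree distributions for the single rule of algorithm A. Converses for maximum-likelihood and sum-product decoding, such as [7], [8], do not capture the cost of a binary alphabet. Results on approaching capacity with hard decisions [9] concern high rates and algebraic component codes. Our proofs borrow the comparison of areas from [8], [10], the potential function of a coupled recursion from [11], [12], and the check-regular erasure codes of [13].

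We obtain three results, all for density evolution and the decoders defined in Section II.

- There is a wall common to all symmetric channels with finite L-values. Long coupled chains do not cross it when the variable nodes give all edges the same weight.
- For uncoupled ensembles, we locate the wall to within 0.003 on the binary symmetric channel (BSC) and bound it on the binary-input additive white Gaussian noise (BIAWGN) channel.
- Ternary messages have no wall, even with hard channel decisions. As the rate tends to zero, a third message symbol therefore gains an unbounded number of dB over any refinement of the channel quantizer.

Section II fixes the model, and Section III bounds the variable node EXIT functions. Section IV proves that the wall exists, and Section V estimates its position. Section VI treats ternary messages.

## II. Preliminaries

Consider a memoryless symmetric channel with input $\pm1$ and output L-value $L$, and let $T=|\tanh(L/2)|$. Given $T$, the channel is a BSC with crossover probability $(1-T)/2$. The channel has *finite L-values* if $T<1$ almost surely. Let $\epsilon$ be the error probability of a hard decision, and put
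$$c=\mathbb E[T]=1-2\epsilon,\qquad v=\mathbb E[T^2].$$
The capacity $C$ in bits satisfies $C\ln2=\sum_{j\ge1}\mathbb E[T^{2j}]/(2j(2j-1))$, so
$$c^2\le v\le 2C\ln 2. \tag{1}$$

An *ensemble* is given by edge degree polynomials $\lambda(x)=\sum_i\lambda_ix^{i-1}$ and $\rho(x)=\sum_j\rho_jx^{j-1}$ of arbitrary degree [3]. The average variable node degree is $d=1/\sum_i(\lambda_i/i)$, and a fraction $\Lambda_i=d\lambda_i/i$ of the variable nodes has degree $i$. The design rate is
$$R=1-du,\qquad u=\sum_j\rho_j/j .$$
Thus $R>0$ means $u<1/d$.

A *binary message-passing decoder* has messages in $\{+1,-1\}$. On each edge, a check node sends the product of its other inputs. A variable node sends a function of its channel output and of the current messages on its other edges. This function may be randomized and may depend on the iteration and the node degree, but on no other feature of the graph. It must be symmetric: negating all inputs negates the output. The class contains algorithms A and B and the decoders of [2].

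An ensemble is *decodable* if, for some such decoder, the error probability of the variable-to-check messages tends to zero under density evolution [3]. We describe a message with error probability $\eta$ by its *bias* $1-2\eta$.

## III. EXIT Functions of the Node Decoders

### A. The Decoding Condition

If the check node inputs have bias $\phi$, the outputs have bias $\theta=\rho(\phi)$.

Consider a variable node of degree $i$ whose incoming messages have bias $\theta\in[0,1]$. Let $P\le1/2$ be the posterior error probability of a majority vote on $i-1$ of them. The best combination of two independent guesses follows the more reliable one. The smallest error probability of the outgoing message is therefore
$$f_i(\theta)=\mathbb E[r(P)],\qquad r(p)=\mathbb E\min\{p,(1-T)/2\}, \tag{2}$$
and the L-value rule of [2] attains it. The best average output bias is
$$g(\theta)=1-2\sum_i\lambda_if_i(\theta).$$

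The function $g$ is continuous, and $g(0)=c$. A node can add noise to its inputs or ignore some of them. Hence $g$ is nondecreasing, $f_i\ge f_{i+1}$, and degrading the channel cannot increase $g$.

By induction, the magnitude of the bias of any decoder is bounded by the recursion $\phi\leftarrow g(\rho(\phi))$ started at $c$. An ensemble is thus decodable if and only if
$$g(\rho(\phi))>\phi\qquad\text{for all }0\le\phi<1. \tag{3}$$

For a spatially coupled chain of length $n$ and width $w$, we use the standard recursion [11], [12]
$$\bar\phi_s=\frac1w\sum_{k=0}^{w-1}\phi_{s-k},\qquad \theta_t=\frac1w\sum_{k=0}^{w-1}\rho(\bar\phi_{t+k}),\qquad \phi_t\leftarrow g(\theta_t). \tag{4}$$
Here $\phi_t$ starts at $c$ for $1\le t\le n$ and is fixed at 1 elsewhere. This describes the best decoder whose variable nodes know their own position but not the positions to which their edges lead. The chain is decodable if all $\phi_t$ tend to 1.

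If $\epsilon>0$, decodability requires $\lambda_1=0$ in both settings, which we assume from now on.

### B. Areas of the Variable Node Functions

Let $b_k=\binom{2k}{k}4^{-k}$. A vote on $2k$ messages is tied with probability $t_k(\theta)=b_k(1-\theta^2)^k$. A majority vote on $2k-1$ messages, or on $2k$ messages with random tie-breaking, fails with probability
$$M_k(\theta)=\frac12-\frac\theta2\sum_{j=0}^{k-1}t_j(\theta). \tag{5}$$
Since $b_{j+1}=b_j-b_j/(2j+2)$, we have $\int_0^1M_k=b_k/2$. Define the *area* of a node of degree $i$ as
$$a_i=2i\int_0^1f_i(\theta)\,d\theta .$$

**Lemma 1.** *For every symmetric channel,*
$$a_2=1-v,\qquad a_4\ge\tfrac32-2v,\qquad a_i\ge2\epsilon\, i\,b_{\lfloor i/2\rfloor}, \tag{6}$$
*and the last bound is nondecreasing in $i$. For a BSC with $\epsilon\le1/4$, $k\ge1$ and $i\in\{2k,2k+1\}$,*
$$a_i\ge\frac{2\epsilon i}{2k+1}\left(1+(2k+1)b_k\frac{3k-1}{3k+3}\right). \tag{7}$$

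*Proof.* With one message, $P=(1-\theta)/2$, so $f_2=M_1-\frac12\mathbb E(T-\theta)_+$. With three messages, $P\le(1-\theta)/2$, so $f_4\ge M_2-\frac12\mathbb E(T-\theta)_+$. Integration gives the first two claims.

The function $r$ is concave with $r(0)=0$ and $r(1/2)=\epsilon$. Hence $r(p)\ge2\epsilon p$ and $f_i\ge2\epsilon M_{\lfloor i/2\rfloor}$, which gives the third claim. Monotonicity follows from $(2k+2)b_{k+1}=(2k+1)b_k$.

For (7), it suffices to treat $i=2k+1$, because $f_{2k}\ge f_{2k+1}$. If the $2k$ messages are not tied, then $P\le(1-\theta)^2/2$. Since $4\epsilon\le1$ and $(1-\theta)^{-2}\ge1+2\theta$, we then have
$$r(P)=\min\{P,\epsilon\}\ge2\epsilon(1+2\theta-\theta^2)P.$$
It follows that
$$f_{2k+1}\ge2\epsilon\left[M_k+(2\theta-\theta^2)U_k\right],$$
where $U_k=M_k-t_k/2$ is the probability that more than $k$ messages are wrong. This binomial tail satisfies $U_k(1)=0$ and $U_k'=-kb_k(1-\theta)(1-\theta^2)^{k-1}$. Integrating by parts and evaluating the beta integrals gives
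$$2\int_0^1(2\theta-\theta^2)U_k\,d\theta=\frac1{2k+1}-\frac{4b_k}{3(k+1)}+\frac1{(2k+1)(2k+3)}.$$
Dropping the last term yields (7). ∎

## IV. Constraints on Irregular Codes

On a weak channel, a positive rate leaves room for an average area of at most one per variable node, and only nodes of degree two stay within this budget. Stability, however, limits their number. We now make this conflict precise.

### A. Area

Call an ensemble *admissible* if it is decodable, or if its coupled chains are decodable for a sequence of parameters with $n/w\to\infty$.

**Lemma 2.** *An admissible ensemble satisfies, for all $\phi\in[c,1]$,*
$$\int_0^1\bigl(1-\max\{\phi,g(\theta)\}\bigr)\,d\theta\le\int_\phi^1\rho(x)\,dx. \tag{8}$$
*If also $R>0$, then*
$$\sum_i\Lambda_ia_i\le1-c^d. \tag{9}$$

*Proof.* We use a potential function as in [11], [12]. Let
$$F(\phi)=\int_0^\phi\rho,\qquad G(\theta)=\int_0^\theta g,\qquad H(\phi)=\int_0^1(\phi-g(\theta))_+\,d\theta .$$
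Then $F$ is convex. Since $g$ is nondecreasing, $\phi\theta\le H(\phi)+G(\theta)$, with equality for $\phi=g(\theta)$. If one step of (4) takes $(\phi_t)$ to $(\phi'_t)$, it follows that
$$\sum_{s=1}^{n+w-1}\bigl[F(\bar\phi'_s)-F(\bar\phi_s)\bigr]\ge\sum_{t=1}^n\theta_t(\phi'_t-\phi_t)\ge\sum_{t=1}^n\bigl[H(\phi'_t)-H(\phi_t)\bigr].$$
Thus $\sum_sF(\bar\phi_s)-\sum_tH(\phi_t)$ never decreases.

Start a decodable chain at the constant value $\phi\ge c$. By monotonicity it still converges to 1. Comparing the first value of the potential with its limit gives
$$n\,[H(1)-H(\phi)]\le(n+w-1)\,[F(1)-F(\phi)].$$
This is (8) for $w=1$, which is the uncoupled case, and it tends to (8) as $n/w\to\infty$.

Setting $\phi=c$ gives $\sum_i\Lambda_ia_i\le d\sum_j\rho_j(1-c^j)/j$. The function $x\mapsto x(1-c^{1/x})$ is concave and increasing. Jensen's inequality and $u<1/d$ now give (9). ∎

### B. Stability

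**Lemma 3.** *Let the channel have finite L-values and $\epsilon\ge1/6$. Every admissible ensemble with $R>0$ satisfies*
$$d>\frac{12}5\qquad\text{and}\qquad S:=\Lambda_2+3\epsilon\Lambda_3<\frac45 .$$

*Proof.* We first recover the weak form of the stability condition of [2] from (8). Since $T<1$ almost surely, $r(p)/p\to1$ as $p\to0$. Moreover, $f_3\ge\epsilon t_1$. As $\theta\to1$, we therefore have
$$1-g(\theta)\ge(s-o(1))(1-\theta),\qquad s=\lambda_2+2\epsilon\lambda_3=2S/d.$$
Let $0<s'<s$ and put $\phi=1-x$ in (8). For small $x$, the left side is at least
$$\int_0^1\min\{x,s'(1-\theta)\}\,d\theta=x-\frac{x^2}{2s'}.$$
The right side is $x-\rho'(1)x^2/2+O(x^3)$. Hence $s\rho'(1)\le1$, and this also holds if $s=0$.

For integers $j\ge1$, we have $(j-2)(j-3)\ge0$, that is, $j-1\ge4-6/j$. Thus $\rho'(1)\ge4-6u>4-6/d$. Jensen's inequality gives $\rho'(1)\ge1/u-1>d-1$. Consequently,
$$S<\frac{d^2}{8d-12}\qquad\text{and}\qquad S<\frac d{2d-2}. \tag{10}$$

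On the other hand, $\epsilon\ge1/6$ implies
$$S\ge\Lambda_2+\tfrac12\Lambda_3\ge\sum_i\Lambda_i(2-i/2)=2-d/2 .$$
With the first bound in (10), this gives $(5d-12)(d-2)>0$. Since $d\ge2$, we obtain $d>12/5$. Finally, the first bound in (10) is at most $4/5$ for $12/5\le d\le4$, and the second is at most $2/3$ for $d\ge4$. ∎

### C. The Noise Wall

**Theorem 1.** *Consider a symmetric channel with finite L-values and $v\le1/12$. The latter holds whenever $C\le0.06$ bit. Then no ensemble of positive design rate is decodable. Moreover, the coupled chains (4) of any such ensemble are not decodable once $n/w$ is sufficiently large.*

*Proof.* The statement about $C$ follows from (1). Suppose that an ensemble with $R>0$ is admissible. By (1), $2\epsilon\ge1-1/\sqrt{12}>0.7113$. Lemma 1 gives
$$a_2+\tfrac5{12}\ge\tfrac43,\qquad a_3+\tfrac5{12}\cdot3\epsilon\ge\tfrac{17}{12}\cdot3\epsilon>\tfrac43,\qquad a_4\ge\tfrac43,$$
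and $a_i\ge\frac{15}8\cdot0.7113>\frac43$ for $i\ge5$. Averaging with the weights $\Lambda_i$ and applying Lemma 3, we obtain
$$\sum_i\Lambda_ia_i\ge\frac43-\frac5{12}S>1 .$$
This contradicts (9). ∎

The assumption of finite L-values is necessary. Suppose that $T=1$ with probability $p>0$, and take $\lambda(x)=x$ and $\rho(x)=(1-p)x+px^2$. This ensemble has rate $p/3$, and it is decodable because $1-g(\rho(\phi))\le(1-p^2)(1-\phi)$.

## V. Position of the Wall

For uncoupled ensembles, we sharpen Theorem 1 by also testing (3) at a single point.

### A. A Pointwise Constraint

Fix $\theta\in(0,1)$ and define
$$x_i=if_i(\theta),\qquad Y(d)=\frac d2\left(1-\theta^{1/(d-1)}\right).$$

**Lemma 4.** *If a decodable ensemble has $R>0$ and $\theta^{d/(d-1)}\ge1/e$, then*
$$\sum_i\Lambda_ix_i<Y(d). \tag{11}$$
*On this range of $d$, the function $Y$ is convex and nonincreasing.*

*Proof.* Let $\phi=\theta^{1/(d-1)}=e^{-\alpha}$, so that $\alpha\le1/d$. Define $h(x)=x/(e\alpha)$ for $x\le\alpha$ and $h(x)=e^{-\alpha/x}$ for $x\ge\alpha$. This function is concave, increasing, and at least $e^{-\alpha/x}$ for all $x>0$. Therefore
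$$\phi\rho(\phi)\le\sum_j\rho_jh(1/j)\le h(1/d)=\phi^d .$$
Hence $\rho(\phi)\le\theta$, and (3) gives $g(\theta)>\phi$, which is (11).

Differentiation gives $Y''(d)=\alpha\phi(2-\alpha d)/(2(d-1)^2)>0$. A convex function that is bounded as $d\to\infty$ is nonincreasing. ∎

### B. Hard Decision Channel

**Theorem 2.** *On a BSC with $0.226\le\epsilon\le1/2$, no ensemble of positive design rate is decodable. For $\epsilon\le0.223$, a decodable ensemble of positive design rate exists.*

*Proof.* For the converse it suffices, by degradation, to take $\epsilon=0.226$. Choose $\theta=c=0.548$. The channel output then acts as one more message, so $x_i=iM_{\lceil i/2\rceil}(c)$.

Table I lists $x_i$ and $z_i=x_i+a_i/3$. It uses (5), the value $a_2=1-c^2$, the bound (7) for $i\ge4$, and
$$\frac{a_3}3=\int_0^1\Bigl(1-\max\bigl\{c,\ \theta+\tfrac c2(1-\theta^2)\bigr\}\Bigr)d\theta>0.27766 .$$

**Table I.** Lower bounds for the BSC with $\epsilon=0.226$.

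| $k$ | $x_{2k}$ | $x_{2k+1}$ | $z_{2k}$ | $z_{2k+1}$ |
|---|---|---|---|---|
| 1 | .4520 | .3904 | .685 | .668 |
| 2 | .5205 | .3991 | .766 | .706 |
| 3 | .4790 | .3535 | .796 | .723 |
| 4 | .4040 | .2929 | .779 | .715 |
| 5 | .3254 | .2336 | .750 | .701 |
| 6 | .2548 | .1818 | .724 | .690 |
| 7 | .1958 | .1391 | .704 | .684 |
| 8 | .1484 | .1051 | .693 | .684 |
| 9 | .1113 | .0786 | .689 | .689 |
| 10 | .0828 | .0584 | .692 | .699 |
| 11 | .0612 | .0431 | .700 | .711 |

The bracket in (7) increases with $k$ and exceeds $4.6162$ at $k=12$. For $i\ge24$, this gives $a_i\ge0.452\cdot\frac{24}{25}\cdot4.6162>2.003$. Together with the table and $x_i\ge0$, we obtain for all $i\ge2$
$$x_i\ge0.452-0.0616(i-2), \tag{12}$$
$$x_i\ge0.3904-0.021(i-3), \tag{13}$$
$$z_i\ge0.6675 . \tag{14}$$

Suppose that an ensemble with $R>0$ is decodable. Then $d>2.4$ by Lemma 3, and Lemma 4 applies for $d\ge2.51$. Averaging (12) and (13) with the weights $\Lambda_i$ replaces $i$ by $d$. We distinguish three cases.

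*Case 1: $2.4<d\le2.51$.* By (12), the value $\phi=g(c)$ satisfies
$$\tfrac12<\phi\le1.1232-1.1504/d<\tfrac23 .$$
Hence $j\phi^{j-1}\le2\phi$ for all $j\ge1$, and
$$\rho(\phi)\le\frac{2\phi}d\le\frac{2.2464}d-\frac{2.3008}{d^2}<0.537<c .$$
Thus $g(\rho(\phi))\le\phi$, contrary to (3).

*Case 2: $2.51\le d\le4.9$.* We have
$$Y(2.51)<0.4124,\qquad Y(3)<0.3896,\qquad Y(4.9)<0.3502 .$$
By convexity, $Y$ lies below the line in (12) on $[2.51,3]$ and below the line in (13) on $[3,4.9]$. This contradicts (11).

*Case 3: $d\ge4.9$.* From (9), (11) and (14),
$$0.6675<Y(d)+\tfrac13(1-c^d).$$
For $d\ge7$, the right side is at most $Y(7)+1/3<0.6672$. On $[4.9,7]$, bound the concave function $1-c^d$ by its tangent at $d=5.5$. The resulting upper bound on the right side is convex and is below $0.6670$ at both endpoints. This contradiction completes the converse.

For the second claim, we perturb the $(3,3)$-regular ensemble, whose threshold under algorithm A also follows from [6]. Take $\rho(x)=x^2$ and $\lambda(x)=\delta x+(1-\delta)x^2$, so that $R=\delta/(2+\delta)$. Let the degree-two nodes forward their input, and let the degree-three nodes take the majority of their two inputs and the channel bit. Then
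$$\frac{1-g(\rho(\phi))}{1-\phi}\le2\delta+(1+\phi)\left(1-\frac c2(1+\phi^2)\right).$$
The last term is below 1 on all of $[0,1]$ if
$$c>\max_{0\le\phi\le1}\frac{2\phi}{(1+\phi)(1+\phi^2)}=0.55390\ldots,$$
where the maximum is attained at the root of $2\phi^3+\phi^2=1$. For $\epsilon\le0.223$ we have $c\ge0.554$, so (3) holds for small $\delta>0$. ∎

### C. Soft Decision Channel

**Theorem 3.** *On a BIAWGN channel with noise standard deviation $\sigma\ge2$, no ensemble of positive design rate is decodable. Hence every decodable ensemble of design rate $R>0$ has*
$$\frac{E_b}{N_0}=\frac1{2R\sigma^2}>\frac1{8R}.$$

*Proof.* It suffices to take $\sigma=2$. Given the input $+1$, the L-value is Gaussian with mean $1/2$ and variance 1. Thus $\epsilon=Q(1/2)>0.3085$, where $Q$ is the Gaussian tail function. Choose $\theta=0.64$. A message then has error probability $0.18$ and reliability $D=\ln(41/9)$, and
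$$r(0.18)=0.82\,Q(D+\tfrac12)+0.18\,Q(\tfrac12-D)>0.17 .$$
By concavity, $r(p)\ge\frac{17}{18}p$ for $p\le0.18$. Since $P\le0.18$ unless the vote is tied, (2) gives
$$f_{2k}\ge\tfrac{17}{18}M_k,\qquad f_{2k+1}\ge\tfrac{17}{18}\left(M_k-\tfrac12t_k\right)+0.3085\,t_k .$$

From (1) and $C\le\frac12\log_2(1+\sigma^{-2})$, we get $a_2\ge1-\ln1.25$. For $i\ge3$, (6) gives $a_i\ge0.617\,i\,b_{\lfloor i/2\rfloor}$. Table II shows the resulting bounds on $x_i$ and $z_i=x_i+0.3a_i$.

**Table II.** Lower bounds for the BIAWGN channel with $\sigma=2$.

| $k$ | $x_{2k}$ | $x_{2k+1}$ | $z_{2k}$ | $z_{2k+1}$ |
|---|---|---|---|---|
| 1 | .340 | .365 | .573 | .642 |
| 2 | .323 | .296 | .600 | .643 |
| 3 | .247 | .215 | .594 | .620 |
| 4 | .174 | .147 | .579 | .603 |
| 5 | .118 | .098 | .573 | .599 |
| 6 | .077 | .063 | .578 | .606 |
| 7 | .050 | .040 | .592 | .622 |

For $i\ge16$, we have $0.3a_i>0.58$. Therefore, for all $i\ge2$,
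$$x_i\ge0.34-0.028(i-2),\qquad z_i\ge0.57 . \tag{15}$$

A decodable ensemble with $R>0$ has $d>2.4$ by Lemma 3, so Lemma 4 applies. Since $Y(2.4)<0.3276$ and $Y(4.5)<0.2694$, the function $Y$ lies below the line in (15) on $[2.4,4.5]$. By (11), we must have $d>4.5$. But then (9) and (11) give $\sum_i\Lambda_iz_i<0.2694+0.3<0.57$, contrary to (15). ∎

Hard decisions and Theorem 2 give a positive rate for $\sigma\le1.31$. The wall of the BIAWGN channel thus lies between $\sigma=1.31$ and $\sigma=2$.

Codes with additional structure can cross the wall. For example, send each bit of the rate-1/2 code of [2] seven times and add the channel L-values. This keeps the reported threshold of 2.30 dB at rate $1/14$. By Theorem 3, every degree distribution pair designed directly for that rate needs more than 2.43 dB.

## VI. Ternary Messages

We now add the message 0, as in algorithm E of [3], and change nothing else in the model. The check nodes still multiply their inputs.

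The idea is that nodes of very large degree can learn their bits in one iteration, even on a weak channel. With the symbol 0, all other nodes can stay silent, and erasure decoding finishes the task. We use a modification of the check-regular sequences of [13].

**Theorem 4.** *Consider a BSC with $\epsilon<1/2$, and let $K\ge3$ be any integer with*
$$(1-2\epsilon)^2\ge\frac{32\ln K}{\sqrt K}. \tag{16}$$
*There is an ensemble with check node degree three, maximum variable node degree $K+1$ and design rate $R\ge K^{-3/2}/12$ on which a symmetric, memoryless ternary decoder succeeds: under density evolution, the probability that a message is wrong or zero tends to zero.*

*Proof.* Condition (16) forces $K\ge1024$. Put $\delta=K^{-3/2}/12$ and $J=\lfloor K/(64\ln K)\rfloor$. Then $K/(128\ln K)\le J\le K/64$.

*The ensemble.* Write
$$\lambda_*(x)=1-\sqrt{1-x}=\sum_{m\ge1}\alpha_mx^m .$$
The coefficients are positive and sum to one, and $\int_0^1\lambda_*=1/3$. Their tails satisfy $\sum_{m>k}\alpha_m=b_k\ge1/(2\sqrt k)$ for $k\ge1$. Define
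$$\tilde\lambda(x)=\sum_{m\ge1}\alpha_mx^{\min\{m,K\}},\qquad\lambda(x)=(1-\delta)\tilde\lambda(x)+\delta x^K,\qquad\rho(x)=x^2 .$$
The terms with $m>2K$ alone give
$$\int_0^1\tilde\lambda-\frac13\ge\frac{b_{2K}}{2(K+1)}\ge\delta .$$
Hence $\int_0^1\lambda\ge(1-\delta)(1/3+\delta)\ge1/3+\delta/2$, and $R\ge\delta$.

For $0\le x\le1-1/(16J)$, we have $Kx^{K-1}\le2K^{-3}\le\delta/4$. Also, $\lambda'(x)\le(1-\delta)\lambda_*'(x)+Kx^{K-1}$ and $\lambda_*'\ge1/2$. On this interval, therefore,
$$\lambda'(x)\le\frac{1-\delta/2}{2\sqrt{1-x}},\qquad\lambda(x)\le\left(1-\frac\delta2\right)\left(1-\sqrt{1-x}\right). \tag{17}$$

*The decoder.* Initially, every variable node sends its channel bit. In the first iteration, a node with more than $J$ extrinsic inputs sends the sign of their sum, and every other node sends 0. In later iterations, a node sends $s\in\{+1,-1\}$ if at least one extrinsic input equals $s$ and none equals $-s$. Otherwise it sends 0.

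*The first iteration.* Let $e_\ell$ and $q_\ell$ be the probabilities that a variable-to-check message in iteration $\ell$ is wrong and zero, respectively. Put $y_\ell=e_\ell+q_\ell$.

The first check node outputs have bias $c^2$. By Hoeffding's inequality and (16), a vote on more than $J$ of them is wrong or tied with probability at most $\exp(-Jc^4/2)\le K^{-4}$. The voting nodes carry a fraction of at least $b_J$ of the edges. Hence
$$e_1\le K^{-4},\qquad1-y_1\ge\frac1{2\sqrt J}-K^{-4}. \tag{18}$$

*Later iterations.* We show by induction that $1-y_\ell\ge1/(4\sqrt J)$. For $\ell=1$ this follows from (18). Assume that it holds up to iteration $\ell$. A check node output is then wrong or zero with the respective probabilities
$$\bar e=2e_\ell(1-y_\ell),\qquad\bar q=1-(1-q_\ell)^2 .$$
Moreover, $\bar e+\bar q\le1-(1-y_\ell)^2\le1-1/(16J)$. The convexity of $\lambda$, the bound $\lambda'(1)\le K$ and (17) give
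$$e_{\ell+1}=\lambda(\bar e+\bar q)-\lambda(\bar q)\le\bar e\,\lambda'(\bar e+\bar q)\le(1-\delta/2)\,e_\ell,$$
$$y_{\ell+1}=1-\lambda(1-\bar e)+\lambda(\bar q)\le2Ke_\ell+(1-\delta/2)\,y_\ell .$$
Summing the geometric series yields $y_{\ell+1}\le y_1+4Ke_1/\delta$. By (18),
$$1-y_{\ell+1}\ge\frac1{2\sqrt J}-49K^{-3/2}\ge\frac1{4\sqrt J}.$$
This completes the induction. The two recursive bounds thus hold for all $\ell$, and they imply $e_\ell\to0$ and $y_\ell\to0$. ∎

Hard decisions on the BIAWGN channel give $(1-2\epsilon)^2\sim2/(\pi\sigma^2)$ as $\sigma\to\infty$. Ternary messages with hard decisions therefore support a design rate of at least $R$ at
$$E_s/N_0=O\bigl(R^{1/3}\log(1/R)\bigr),\qquad R\to0 .$$
By Theorem 3, binary messages need $E_s/N_0>1/8$ at every positive design rate, even with unquantized channel outputs.

## VII. Conclusions

We showed that optimizing a degree distribution pair for symmetric, memoryless binary message-passing cannot produce a positive design rate on weak channels with finite L-values. The obstruction is a conflict between the area constraint, which requires mostly degree-two variable nodes, and stability, which limits their number. Finer channel quantization and long coupled chains without edge weights do not resolve this conflict, whereas a third message symbol does. For uncoupled ensembles on the BSC, the wall lies between 0.223 and 0.226. We have not determined its exact position, or whether it persists when the variable nodes weight individual edges using knowledge of the graph.
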